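\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\hatX}{\hat{X}}
\newcommand{\hatY}{\hat{Y}}
\newcommand{\bbE}{\mathsf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of the Gray-Wyner Rate-Distortion-Perception Theorem for Finite Alphabets, with a Corrected Cardinality Bound}
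\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang, Zhang, Yuan and Zhou characterized the rate-distortion-perception region of the Gray-Wyner problem for memoryless sources on finite alphabets, convex per-symbol perception measures, and positive distortion and perception levels. We give a short proof of this characterization for common, private and no randomness. The encoders use rejection sampling, and a short prefix of the source selects the codebook. One variance bound then yields a deterministic code that meets all constraints, without counting typical sequences, circular shifts or source simulation. The original statement restricts the auxiliary variable to $|\calX||\calY|+2$ values without proof. We prove the theorem with $|\calX||\calY|+|\calX|+|\calY|+2$ values, and we show by a separate counterexample that it is false with the original bound.
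\end{abstract}

\section{Introduction}
Rate-distortion-perception (RDP) theory, due to Blau and Michaeli~\cite{BM}, adds one requirement to Shannon's lossy source coding problem~\cite{Shannon}: the reproduction should be distributed approximately as the source is. Theis and Wagner~\cite{TW} proved a coding theorem with unlimited common randomness. Chen \emph{et al.}~\cite{Chen} showed, under regularity conditions, that deterministic codes suffice when the distortion level and the per-symbol perception level are positive. Their proof equalizes the distributions of the reproduced symbols by a random circular shift and then simulates the shift from additional source symbols. See~\cite{CK} for a recent survey.

Yang, Zhang, Yuan and Zhou~\cite{Yang} extended this method to the Gray-Wyner network~\cite{GW}, in which two decoders share one message and receive one private message each. Theirs is the only proof for this problem that we know of. It estimates covering probabilities for two layers of codebooks drawn from typical sets and analyzes distortion and perception separately under the shift. It then extracts an almost uniform seed from an extra source block and repeats both analyses for the lengthened code.

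In this paper, we replace these steps by two short computations. A geometric series shows that rejection sampling reproduces the desired joint distribution on average over the codebook. We then draw an independent codebook for each value of the first $\lceil\sqrt n\rceil$ source symbols. Every single-letter probability becomes a weighted average of many independent terms, so its variance is negligible and the codebooks can be fixed. The prefix need not be uniform, and it is encoded along with the rest of the block.

We also correct the statement. The bound $|\calW|\le|\calX||\calY|+2$ in \cite[Theorem 1]{Yang} is not derived there, and we show that the theorem fails with it. We prove the theorem with the bound increased by $|\calX|+|\calY|$. The counterexample is in the appendix and plays no part in the proof of the coding theorem.

The tools have well-known origins. Rejection sampling is a standard method of channel simulation~\cite{HJMR,Cao}. Channel simulation was applied to the lossy Gray-Wyner problem by Li and El Gamal~\cite{LE} and to perception constraints in~\cite{TW}. Replacing a random code by a small sample of codes goes back to Ahlswede~\cite{Ahlswede} and Newman~\cite{Newman}, and source symbols serve as a seed in~\cite{CPC,Chen}. Closest to our derandomization is the argument of Hamdi, Wagner and G\"und\"uz~\cite[Proposition 4]{HWG}. They remove the encoder's private randomness by fixing an independent value of it for each source sequence and applying a soft covering lemma. We index by a prefix, which is cheap to transmit, so that the same idea removes the randomness shared with the decoders.

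\section{Problem Formulation and Definitions}
\subsection*{Notation}
We write $[a:b]=\{a,\ldots,b\}$, $[b]=[1:b]$ and $X^n=(X_1,\ldots,X_n)$. The distributions on a finite set $\calX$ form the simplex $\calP(\calX)$. The $n$-fold product of a distribution or channel $Q$ is $Q^n$, and $\one\{\cdot\}$ is an indicator. Information is measured in bits, except in the appendix. We abbreviate $Z=(X,Y)$ and $\calZ=\calX\times\calY$.

\subsection{Problem Formulation}
The model is that of~\cite{Yang}. The source $Z^n$ is i.i.d.\ with distribution $P_{XY}$ on the finite set $\calZ$. The reproduction alphabets are $\hat\calX\subseteq\calX$ and $\hat\calY\subseteq\calY$. The first decoder is judged by a distortion measure $\Delta_1:\calX\times\hat\calX\to[0,\infty)$, which has a zero in every row, and by a perception measure $d_1:\calP(\calX)^2\to[0,\infty)$, which vanishes exactly when its arguments agree. The second decoder has measures $\Delta_2$ and $d_2$ of the same kind.

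The encoders observe a seed $K$ and the decoders a seed $\tilde K$, where $(K,\tilde K)$ is independent of the source. The seeds may be common ($\mathrm{cr}$), private ($\mathrm{pr}$) or constant ($\mathrm{nr}$). Our codes ignore the seeds, and our converse allows them any joint distribution. In particular, the common seed uniform on $[0:n-1]$ used in~\cite{Yang} is covered.

\subsection{Definitions}
Let $\dagger\in\{\mathrm{cr},\mathrm{pr},\mathrm{nr}\}$ specify the seeds.

\begin{definition}
In an $(n,M_0,M_1,M_2,\dagger)$-code, the messages are $S_i=f_i(Z^n,K)\in[M_i]$ for $i\in[0:2]$, and the reproductions are $\hatX^n=\phi_1(S_0,S_1,\tilde K)$ and $\hatY^n=\phi_2(S_0,S_2,\tilde K)$. The code is admissible at levels $(D_1,D_2,P_1,P_2)$ if
\begin{align}
\frac1n\sum_{t\in[n]}\bbE[\Delta_1(X_t,\hatX_t)]&\le D_1,&\max_{t\in[n]}d_1(P_X,P_{\hatX_t})&\le P_1,\\
\frac1n\sum_{t\in[n]}\bbE[\Delta_2(Y_t,\hatY_t)]&\le D_2,&\max_{t\in[n]}d_2(P_Y,P_{\hatY_t})&\le P_2.
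\end{align}
\end{definition}

\begin{definition}
A triple $(R_0,R_1,R_2)$ is achievable if there are admissible codes for all large $n$ with $\limsup_n\frac1n\log M_i\le R_i$ for each $i$. The region $\calR_\dagger(D_1,D_2,P_1,P_2)$ is the closure of the set of achievable triples.
\end{definition}

\section{Main Results}
\subsection{Preliminaries}
Let $\Pi_1$ be the polytope of distributions on $\calX\times\hat\calX$ with first marginal $P_X$, and let
\begin{align}
\calF_1:=\big\{\pi\in\Pi_1:\ \bbE_\pi[\Delta_1(X,\hatX)]\le D_1,\ d_1(P_X,\pi_{\hatX})\le P_1\big\}.
\end{align}
For $Q_{XW}$ with $Q_X=P_X$, the conditional RDP function is
\begin{align}\label{eq:rdp}
R_{X|W}(Q_{XW},D_1,P_1):=\inf_{Q_{\hatX|XW}:\ Q_{X\hatX}\in\calF_1}I(X;\hatX|W).
\end{align}
We write an infimum because $d_1$ is not assumed continuous. Define $\calF_2$ and $R_{Y|W}(Q_{YW},D_2,P_2)$ in the same way. For a positive integer $N$, let $\calR^{(N)}$ be the set of triples that satisfy
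\begin{align}\label{eq:region}
R_0\ge I(X,Y;W),\quad R_1\ge R_{X|W}(Q_{XW},D_1,P_1),\quad R_2\ge R_{Y|W}(Q_{YW},D_2,P_2)
\end{align}
for some $Q_{XYW}$ with $Q_{XY}=P_{XY}$ and $|\calW|\le N$. We use the following hypotheses from~\cite{Yang}.

\begin{assumption}\label{as:1}
Both conditional RDP functions are finite at all positive levels. If $Z$ is constant, they are also finite at levels $(0,0)$.
\end{assumption}

\begin{assumption}\label{as:2}
The functions $d_1$ and $d_2$ are convex in their second arguments.
\end{assumption}

Finiteness at $(0,0)$ is taken for granted for every source in the discussion of \cite[Assumption 1]{Yang}. We need it only for a constant source.\footnote{It cannot simply be dropped there. Let $\calX=\hat\calX=\{a,b,c\}$, $X\equiv a$, $\Delta_1(x,\hat x)=\one\{\hat x\ne b\}$ and $d_1(P_X,Q)=Q(c)+Q(b)\one\{Q(c)=0\}$. All positive levels are feasible, but no deterministic code is admissible when $D_1,P_1<1$.}

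The next lemma handles all boundary issues in both directions of the proof. Interiors are taken in the affine hull of $\Pi_1$. We use two elementary facts \cite[Theorems 10.1 and 6.1]{Rock}. A finite convex function is continuous on the relative interior of its domain. The open segment from an interior point of a convex set to a point of its closure lies in the interior.

\begin{lemma}\label{lem:slack}
Under Assumptions \ref{as:1} and \ref{as:2}, at positive levels, the infimum in \eqref{eq:rdp} is unchanged if $\calF_1$ is replaced by its interior or by its closure. The same holds for $\calF_2$.
\end{lemma}
\begin{proof}
The set $\calF_1$ is convex. Take a distribution that is feasible at levels $(D_1/2,P_1/2)$ and mix in a small amount of $P_X\times\mathrm{Unif}(\hat\calX)$. By convexity, the result $\pi^\circ$ meets both constraints strictly. It is interior to $\Pi_1$, so by continuity it is interior to $\calF_1$. Now let $Q_{X\hatX}$ lie in the closure of $\calF_1$. For $\alpha\in(0,1)$, the channel $(1-\alpha)Q_{\hatX|XW}+\alpha\pi^\circ_{\hatX|X}$ induces the interior point $(1-\alpha)Q_{X\hatX}+\alpha\pi^\circ$. Let $\alpha\to0$ and use the continuity of $I(X;\hatX|W)$.
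\end{proof}

\subsection{Results and Discussions}
\begin{theorem}\label{thm:main}
Let the alphabets be finite, let $D_1,D_2,P_1,P_2>0$, and let Assumptions \ref{as:1} and \ref{as:2} hold. For each $\dagger\in\{\mathrm{cr},\mathrm{pr},\mathrm{nr}\}$ and each $N\ge|\calX||\calY|+|\calX|+|\calY|+2$,
\begin{align}
\calR_\dagger(D_1,D_2,P_1,P_2)=\calR^{(N)}.
\end{align}
\end{theorem}

In \cite[Theorem 1]{Yang}, this identity is stated with $N=|\calX||\calY|+2$. Since $\calR^{(N)}$ grows with $N$, Theorem~\ref{thm:main} contains the achievability half of that statement. The converse half is false for that value of $N$.

\begin{theorem}\label{thm:card}
For every positive integer $k$, there is an instance satisfying the hypotheses of Theorem~\ref{thm:main}, with $|\calX|=2k+9$ and $|\calY|=4$, in which some point of $\calR_\dagger(D_1,D_2,P_1,P_2)$ lies outside $\calR^{(N)}$ for all
\begin{align}
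N<10k=|\calX||\calY|+|\calX|-45.
\end{align}
In this instance, the distortion measures vanish on the diagonal and the perception measures are induced by norms.
\end{theorem}

Theorem~\ref{thm:main} is proved in Sections \ref{sec:ach} and \ref{sec:conv}, and Theorem~\ref{thm:card} in the appendix. Three remarks follow.

Firstly, for $k=20$ the auxiliary variable needs $200$ values, whereas $|\calX||\calY|+2=198$. Letting $k$ grow shows that no bound of the form $|\calX||\calY|+\text{constant}$ is valid. The extra values are needed because the perception constraint can fix almost every coordinate of the reproduction distribution.

Secondly, our codes meet the distortion constraints at every time $t$, and not only on average over the block.

Thirdly, the converse is the usual Gray-Wyner argument with the seeds included in the auxiliary variable. This avoids the identity $I(Z^n;K|S_0)=0$ used in~\cite{Yang}, which does not follow from the independence of $K$ and $Z^n$.

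\section{Achievability Proof of Theorem~\ref{thm:main}}\label{sec:ach}
If $Z$ is constant, Assumption~\ref{as:1} says that reproducing this constant is admissible, and no message is needed. We therefore assume that
\begin{align}
\rho:=\sum_{z\in\calZ}P_{XY}(z)^2<1.
\end{align}
Fix $Q_{XYW}$ with $Q_{XY}=P_{XY}$ and any finite $\calW$, discarding values of $W$ of probability zero. Since $\calR_\dagger$ is closed, we may take rates that satisfy \eqref{eq:region} strictly. By Lemma~\ref{lem:slack}, there is a distribution $Q=Q_{XYW}Q_{\hatX|XW}Q_{\hatY|YW}$ such that $Q_{X\hatX}$ and $Q_{Y\hatY}$ are interior to $\calF_1$ and $\calF_2$, and
\begin{align}\label{eq:rates}
R_0>I(Z;W),\qquad R_1>I(X;\hatX|W),\qquad R_2>I(Y;\hatY|W).
\end{align}

All three encoders use the following standard form of rejection sampling (cf.~\cite{HJMR,Cao}). For a distribution $q$ on a finite set and $L\ge1$, a \emph{$(q,L)$-list} consists of $\lceil nL\rceil$ independent pairs $(B_j,U_j)\sim q\times\mathrm{Unif}[0,1]$. To \emph{select with target $p$} is to let $S$ be the first index $j$ with $U_jLq(B_j)\le p(B_j)$, or $S=1$ if there is none.

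\begin{lemma}\label{lem:rs}
If $p(b)\le Lq(b)$, then $\Pr\{B_S=b\}\ge(1-e^{-n})p(b)$.
\end{lemma}
\begin{proof}
A pair passes the test and has value $b'$ with probability $\min\{q(b'),p(b')/L\}$. This equals $p(b)/L$ at $b'=b$, and its sum over $b'$ is at most $1/L$. Hence
\[
\Pr\{B_S=b\}\ge\frac{p(b)}{L}\sum_{j=0}^{\lceil nL\rceil-1}\Big(1-\frac1L\Big)^{j}\ge(1-e^{-n})p(b).\qedhere
\]
\end{proof}

\subsubsection{Codebook Generation}
A codebook $C$ consists of a $(Q_W^n,2^{nR_0})$-list and, for each $w^n\in\calW^n$, a $(Q^n_{\hatX|W}(\cdot|w^n),2^{nR_1})$-list and a $(Q^n_{\hatY|W}(\cdot|w^n),2^{nR_2})$-list. The lists are independent of each other and of the source.

\subsubsection{Coding Scheme}
Given $z^n=(x^n,y^n)$, select $w^n$ from the first list with target $Q^n_{W|Z}(\cdot|z^n)$. From the two lists attached to $w^n$, select $\hat x^n$ with target $Q^n_{\hatX|XW}(\cdot|x^n,w^n)$ and $\hat y^n$ with target $Q^n_{\hatY|YW}(\cdot|y^n,w^n)$. The three indices are the messages. Each decoder looks up $w^n$ and then its own reproduction. For a fixed $C$, this code is deterministic.

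Let $\bar P$ be the distribution of $(Z^n,W^n,\hatX^n,\hatY^n)$ averaged over $C$. Let $\calG$ be the set of tuples in the support of $Q^n$ for which
\begin{align}
\frac{Q^n(w^n|z^n)}{Q^n(w^n)}\le2^{nR_0},\qquad
\frac{Q^n(\hat x^n|x^n,w^n)}{Q^n(\hat x^n|w^n)}\le2^{nR_1},\qquad
\frac{Q^n(\hat y^n|y^n,w^n)}{Q^n(\hat y^n|w^n)}\le2^{nR_2}.
\end{align}
By \eqref{eq:rates} and the weak law of large numbers, $Q^n(\calG)\to1$. Since the lists are independent, Lemma~\ref{lem:rs} gives $\bar P\ge(1-e^{-n})^3Q^n$ pointwise on $\calG$. Applying this to an event $\calE$ and to its complement yields
\begin{align}\label{eq:mean}
\max_{\calE}|\bar P(\calE)-Q^n(\calE)|\le3e^{-n}+1-Q^n(\calG)\to0.
\end{align}

\subsubsection{Common Randomness Removal}
Let $m=\lceil\sqrt n\rceil$, and draw an independent codebook $C_v$ for every $v\in\calZ^m$. The encoders append the prefix $Z^m$ to the common message and encode the whole block $Z^n$ with $C_{Z^m}$. Thus $M_0=|\calZ|^m\lceil n2^{nR_0}\rceil$ and $M_i=\lceil n2^{nR_i}\rceil$ for $i\in[2]$, and the rates tend to $(R_0,R_1,R_2)$.

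Given the codebooks, an event $\calE$ has probability
\begin{align}
P(\calE)=\sum_{v}P_{XY}^m(v)\Pr\{\calE\mid Z^m=v,\,C_v\}.
\end{align}
The conditional probabilities lie in $[0,1]$. They are independent, because each depends only on its own codebook. So $P(\calE)$ has mean $\bar P(\calE)$ and variance at most $\sum_vP_{XY}^m(v)^2=\rho^m$. Summing over the events $\{X_t=x,\hatX_t=\hat x\}$ and $\{Y_t=y,\hatY_t=\hat y\}$ gives
\begin{align}\label{eq:var}
\bbE\Big[\sum_{\calE}\big(P(\calE)-\bar P(\calE)\big)^2\Big]\le n\big(|\calX|^2+|\calY|^2\big)\rho^{\sqrt n}\to0.
\end{align}
For each $n$, fix codebooks for which the sum is at most its mean. The resulting code is deterministic.

\subsubsection{Distortion and Perception Analysis}
By \eqref{eq:mean} and \eqref{eq:var}, $P_{X_t\hatX_t}\to Q_{X\hatX}$ and $P_{Y_t\hatY_t}\to Q_{Y\hatY}$ uniformly in $t\in[n]$. The limits are interior to $\calF_1$ and $\calF_2$. Hence, for large $n$, we have $P_{X_t\hatX_t}\in\calF_1$ and $P_{Y_t\hatY_t}\in\calF_2$ for every $t$, and the code is admissible. This proves $\calR^{(N)}\subseteq\calR_\dagger$ for every $N$ and every $\dagger$.\hfill$\square$

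\section{Converse Proof of Theorem~\ref{thm:main}}\label{sec:conv}
Take an admissible code and put $W_t=(S_0,K,\tilde K,Z^{t-1})$. The symbol $Z_t$ is independent of $(K,\tilde K,Z^{t-1})$, and $\hatX_t$ is a function of $(S_1,W_t)$. Therefore
\begin{align}
\log M_0&\ge I(Z^n;S_0|K,\tilde K)=\sum_{t\in[n]}I(Z_t;W_t),\\
\log M_1&\ge I(Z^n;S_1|S_0,K,\tilde K)=\sum_{t\in[n]}I(Z_t;S_1|W_t)\ge\sum_{t\in[n]}I(X_t;\hatX_t|W_t),
\end{align}
and likewise for $M_2$. Let $T$ be uniform on $[n]$ and independent of everything else. With $W=(T,W_T)$ and $(Z,\hatX,\hatY)=(Z_T,\hatX_T,\hatY_T)$, we have $Z\sim P_{XY}$ and
\begin{align}\label{eq:conv}
\tfrac1n\log M_0\ge I(Z;W),\quad\tfrac1n\log M_1\ge I(X;\hatX|W),\quad\tfrac1n\log M_2\ge I(Y;\hatY|W).
\end{align}
Admissibility and Assumption~\ref{as:2} give $P_{X\hatX}\in\calF_1$ and $P_{Y\hatY}\in\calF_2$.

The support lemma \cite[Appendix C]{EK} states that the averages of $r$ continuous functions on a finite probability simplex, under any mixing distribution, are also their averages under a mixing distribution with at most $r$ atoms. Apply it to the conditional distribution of $(Z,\hatX,\hatY)$ given $W$, with the following functions:
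\begin{itemize}
\item all but one of the probabilities in each of the marginals of $Z$, $\hatX$ and $\hatY$;
\item the two expected distortions;
\item $H(Z)$, $I(X;\hatX)$ and $I(Y;\hatY)$.
\end{itemize}
There are at most $|\calX||\calY|+|\calX|+|\calY|+2\le N$ of them. So we may take $\calW=[N]$ while keeping $P_{XY}$, the bounds \eqref{eq:conv}, and membership in $\calF_1$ and $\calF_2$.

Now let $(R_0,R_1,R_2)\in\calR_\dagger$, and choose admissible codes whose rates have upper limits at most $R_0$, $R_1$ and $R_2$. The distributions just constructed lie in one compact simplex. At a limit point, the three information terms in \eqref{eq:conv} are at most $R_0$, $R_1$ and $R_2$, and the distributions of $(X,\hatX)$ and $(Y,\hatY)$ lie in the closures of $\calF_1$ and $\calF_2$. By Lemma~\ref{lem:slack}, \eqref{eq:region} holds. Thus $\calR_\dagger\subseteq\calR^{(N)}$.\hfill$\square$

\section{Conclusion}
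For finite alphabets, convex per-symbol perception measures and positive levels, achievability in the Gray-Wyner RDP theorem follows from rejection sampling and one variance bound. Letting a source prefix select the codebook controls all single-letter distributions together, so distortion and perception need no separate treatment. An auxiliary alphabet of size $|\calX||\calY|+|\calX|+|\calY|+2$ suffices, and size $|\calX||\calY|+2$ does not in general. We have not determined the smallest sufficient size.

\begin{thebibliography}{99}
\bibitem{BM} Y.~Blau and T.~Michaeli, ``Rethinking lossy compression: The rate-distortion-perception tradeoff,'' in \emph{Proc. ICML}, 2019, pp.~675--685.
\bibitem{Shannon} C.~E. Shannon, ``Coding theorems for a discrete source with a fidelity criterion,'' \emph{IRE Nat. Conv. Rec.}, vol.~7, pp.~142--163, 1959.
\bibitem{TW} L.~Theis and A.~B. Wagner, ``A coding theorem for the rate-distortion-perception function,'' arXiv:2104.13662, 2021.
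\bibitem{Chen} J.~Chen, L.~Yu, J.~Wang, W.~Shi, Y.~Ge, and W.~Tong, ``On the rate-distortion-perception function,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~3, no.~4, pp.~664--673, 2022.
\bibitem{CK} J.~Chen and A.~Khisti, ``An overview of rate-distortion-perception theory,'' arXiv:2609.15580, 2026.
\bibitem{Yang} Y.~Yang, Y.~Zhang, W.~Yuan, and L.~Zhou, ``Rate-distortion-perception tradeoff for the Gray-Wyner problem,'' arXiv:2601.11257, 2026.
\bibitem{GW} R.~M. Gray and A.~D. Wyner, ``Source coding for a simple network,'' \emph{Bell Syst. Tech. J.}, vol.~53, no.~9, pp.~1681--1721, 1974.
\bibitem{HJMR} P.~Harsha, R.~Jain, D.~McAllester, and J.~Radhakrishnan, ``The communication complexity of correlation,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~1, pp.~438--449, 2010.
\bibitem{Cao} M.~X. Cao, N.~Ramakrishnan, M.~Berta, and M.~Tomamichel, ``Channel simulation: Finite blocklengths and broadcast channels,'' arXiv:2212.11666, 2022.
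\bibitem{LE} C.~T. Li and A.~El~Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~11, pp.~6967--6978, 2018.
\bibitem{Ahlswede} R.~Ahlswede, ``Elimination of correlation in random codes for arbitrarily varying channels,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~44, pp.~159--175, 1978.
\bibitem{Newman} I.~Newman, ``Private vs.\ common random bits in communication complexity,'' \emph{Inf. Process. Lett.}, vol.~39, no.~2, pp.~67--71, 1991.
\bibitem{CPC} P.~W. Cuff, H.~H. Permuter, and T.~M. Cover, ``Coordination capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~9, pp.~4181--4206, 2010.
\bibitem{HWG} Y.~Hamdi, A.~B. Wagner, and D.~G\"und\"uz, ``The rate-distortion-perception trade-off: The role of private randomness,'' arXiv:2404.01111, 2024.
\bibitem{Rock} R.~T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.
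\bibitem{EK} A.~El~Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.
\end{thebibliography}

\appendices
\section{Failure of the Original Cardinality Bound (Theorem~\ref{thm:card})}
The source $X$ will have four frequent letters and many rare ones. At a suitable rate triple, the frequent letters force each value of $W$ to be close to one of finitely many configurations. The rare letters and the perception constraint then force $10k$ of these configurations to have positive weight.

Information is now measured in nats. We fix $k$, let $\eps\to0$, and put $\eta=\eps^{3/2}$. Implied constants depend only on $k$.

\subsection{Construction}
\subsubsection{Alphabets}
Let $\calY=\hat\calY=\{0,1\}^2$. Let $\calX=\hat\calX$ be the disjoint union of $\calX_1=[7]$ and $\calX_2=[2k+2]$, whose elements we denote by $i$ and $j$, respectively. Write $e_{u,0}$ and $e_{u,1}$ for the first and last letters of $\calX_u$. These are the frequent letters. The rare letters form the sets $\calI=[2:6]\subset\calX_1$ and $\calJ=[2:2k+1]\subset\calX_2$.

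For $a\in\calX_u$, let $b_a\in\calP(\{0,1\})$ satisfy $b_a(1)=a/(|\calX_u|+1)$. For $(i,j)\in\calX_1\times\calX_2$, let $q^{ij}\in\calP(\calX)$ be uniform on the two letters $i$ and $j$, and let $s^{ij}=b_i\times b_j\in\calP(\calY)$. The distributions $s^{ij}$ are distinct and have full support.

Split $\calJ$ into the $k$ pairs $\{2l,2l+1\}$, and let $\calT_x$ be the pair containing $x\in\calJ$. Put $\tau_x=1/10$ for even $x$ and $\tau_x=1/20$ for odd $x$. Finally, for $i\in\calX_1$, put
\begin{align}
\gamma=2k+2,\qquad c_i=\gamma-\sum_{\tau\in\{1/10,\,1/20\}}\big(k\sinh(\tau i)+e^{-\tau i}\big).
\end{align}
Each $c_i$ is positive, since $\sinh(7/10)<1$.

\subsubsection{Distortion and Perception Measures}
Define matrices $A_0$ and $A$ on $\calX\times\calX$ by $A(x,a)=A_0(x,a)+\eps^4$ and
\begin{align}
A_0(x,a)=\begin{cases}
2\,b_a(v)^{4\eps}\,\one\{a\in\calX_u\},&x=e_{u,v},\\
2\,c_x^2\,\one\{a=x\},&x\in\calI,\\
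2\sinh^2(\tau_xa),&x\in\calJ,\ a\in\calX_1,\\
2\cdot\one\{a\in\calT_x\},&x\in\calJ,\ a\in\calX_2.
\end{cases}
\end{align}
Every row attains its maximum on the diagonal. Let
\begin{align}
\Delta_1(x,a)=\ln\frac{A(x,x)}{A(x,a)},\qquad d_1(P,Q)=\max_{x\in\calX}\omega_x|P(x)-Q(x)|,
\end{align}
where $\omega_x=1$ on $\calJ$ and $\omega_x=1/(4k)$ elsewhere. Let $\Delta_2$ be the Hamming distortion and $d_2$ the $\ell_1$ distance, with $D_2=\eps^2$ and $P_2=2$. The identity channels are feasible at all levels and both $d_i$ are induced by norms. Hence our assumptions and those of~\cite{Yang} hold.

The rare rows of $A_0$ do not depend on $\eps$. For a rare letter $x$, the identity $\sqrt{\sinh^2r+1}=\sinh r+e^{-r}$ gives
\begin{align}\label{eq:h}
h_x(i,j):=\sqrt{(A_0q^{ij})_x}=\begin{cases}
c_x\one\{i=x\},&x\in\calI,\\
\sinh(\tau_xi)+e^{-\tau_xi}\one\{j\in\calT_x\},&x\in\calJ.
\end{cases}
\end{align}
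By the choice of $c_i$, the continuous function $F(q):=\sum_{x\in\calI\cup\calJ}\sqrt{(A_0q)_x}$ on $\calP(\calX)$ satisfies
\begin{align}\label{eq:F}
F(q^{ij})\le\gamma,\quad\text{with equality if and only if }(i,j)\in\calI\times\calJ.
\end{align}

\subsubsection{Source and Rate Triple}
Put $\mu(e_{u,v},y)=\frac12\one\{y_u=v\}$, and $\mu(x,y)=\eta$ for rare $x$. For $q\in\calP(\calX)$ and $s\in\calP(\calY)$, define the distribution
\begin{align}
G_{q,s}(x,y)=\mu(x,y)\sqrt{(Aq)_x}\;s(y)^{1-\eps}\big/\Phi(q,s),
\end{align}
where $\Phi(q,s)$ is the normalizing constant. Let $W^*$ be uniform on the $10k$ pairs in $\calI\times\calJ$. Given $W^*=(i,j)$, let $(X,Y,\hatX^*)$ have distribution
\begin{align}
p^{ij}(x,y,a)=G_{q^{ij},s^{ij}}(x,y)\,\frac{q^{ij}(a)A(x,a)}{(Aq^{ij})_x}.
\end{align}
This defines $P_{XY}$. Set $D_1=\bbE[\Delta_1(X,\hatX^*)]$, $P_1=d_1(P_X,P_{\hatX^*})$ and
\begin{align}
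R^*=\big(I(X,Y;W^*),\ I(X;\hatX^*|W^*),\ H(Y|W^*)\big).
\end{align}
Under $p^{ij}$, the pair $(X,\hatX^*)=(i,j)$ has positive probability and positive distortion, so $D_1>0$. Also under $p^{ij}$, in the limit $\eps\to0$, the letter $X$ is frequent and equally likely to lie in $\calX_1$ or $\calX_2$, and $\hatX^*$ equals $i$ or $j$ accordingly. Hence $P_{\hatX^*}(j)\to1/(4k)$ for $j\in\calJ$, and
\begin{align}\label{eq:P1}
P_X(\calJ)\to0,\qquad P_1\to1/(4k).
\end{align}
All levels are therefore positive for small $\eps$. Taking $\hatY=Y$ shows that $R^*\in\calR^{(10k)}\subseteq\calR_\dagger$.

\subsection{Two Estimates}
\subsubsection{The Normalizing Constant}
Let $q_u$ be $q$ conditioned on $\calX_u$, chosen arbitrarily if $q(\calX_u)=0$. Put
\begin{align}
\theta(q)=q(\calX_1)-\tfrac12,\qquad\Gamma(q,s)=\sum_{i,j}q_1(i)q_2(j)D(s\|s^{ij}).
\end{align}
Replacing $A$ by $A_0$ changes each square root by at most $\eps^2$. Moreover, $r^{1-\eps}=r-\eps r\ln r+O(\eps^2)$ uniformly on $[0,1]$. Thus, uniformly in $(q,s)$,
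\begin{align}\label{eq:expand}
\Phi(q,s)=\sum_{u\in[2]}\sqrt{\frac{q(\calX_u)}2}\Big(1+\eps H(s)+2\eps\sum_{a,y}q_u(a)s(y)\ln b_a(y_u)\Big)+\eta F(q)+O(\eps^2).
\end{align}
In particular, $\Phi\ge1/2$ for small $\eps$. The two square roots equal $\frac12\sqrt{1\pm2\theta}=\frac12+O(|\theta|)$, and their sum is at most $1-\theta^2/2$. The two large brackets are $1+O(\eps)$ and have average $1-\eps\Gamma$. Since $O(\eps|\theta|)\le\theta^2/4+O(\eps^2)$ and $\ln\Phi\le\Phi-1$, we obtain
\begin{align}\label{eq:Phi}
\ln\Phi(q,s)\le-\theta(q)^2/4-\eps\Gamma(q,s)+\eta F(q)+O(\eps^2).
\end{align}
At $(q^{ij},s^{ij})$ we have $\theta=\Gamma=0$, so \eqref{eq:expand} gives
\begin{align}\label{eq:Phiij}
\ln\Phi(q^{ij},s^{ij})=\eta F(q^{ij})+O(\eps^2).
\end{align}

\subsubsection{A Lagrangian}
For a distribution $p$ of $(X,Y,\hatX)$ under which $\mu(X,Y)>0$, define
\begin{align}
\Lambda(p)=-H(X,Y)-\bbE[\ln\mu(X,Y)]+\tfrac12\big(I(X;\hatX)-\bbE[\ln A(X,\hatX)]\big)+(1-\eps)H(Y).
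\end{align}
Let $q$ and $s$ be the marginals of $\hatX$ and $Y$. The log-sum inequality gives $I(X;\hatX)-\bbE[\ln A(X,\hatX)]\ge-\bbE[\ln(Aq)_X]$, so
\begin{align}\label{eq:low}
\Lambda(p)\ge D(p_{XY}\|G_{q,s})-\ln\Phi(q,s).
\end{align}
Under $p^{ij}$, nonnegativity of relative entropy gives $I(X;\hatX)\le\bbE[\ln(p^{ij}(\hatX|X)/q^{ij}(\hatX))]$ and $H(Y)\le-\bbE[\ln s^{ij}(Y)]$. With \eqref{eq:F} and \eqref{eq:Phiij}, this yields
\begin{align}\label{eq:up}
\Lambda(p^{ij})\le-\ln\Phi(q^{ij},s^{ij})=-\eta\gamma+O(\eps^2),\qquad(i,j)\in\calI\times\calJ.
\end{align}

\subsection{Cardinality Analysis}
Fix $N$, and suppose that $R^*\in\calR^{(N)}$ along a sequence $\eps\to0$. We show that $N\ge10k$.

Take a witness $W\in[N]$ and a test channel attaining \eqref{eq:rdp}, which exists because $d_1$ is continuous. By splitting values of $W$, we may assume that every $\lambda_w:=\Pr\{W=w\}$ is positive. Let $p_w$, $q_w$ and $s_w$ be the conditional distributions of $(X,Y,\hatX)$, $\hatX$ and $Y$ given $W=w$. Up to an additive term determined by the instance, $\sum_w\lambda_w\Lambda(p_w)$ equals
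\begin{align}
I(X,Y;W)+\tfrac12I(X;\hatX|W)+\tfrac12\bbE[\Delta_1(X,\hatX)]+(1-\eps)H(Y|W).
\end{align}
The first three terms are at most their values for $(W^*,\hatX^*)$. For the last, Fano's inequality and $D_2=\eps^2$ give
\begin{align}
H(Y|W)\le R_{Y|W}(Q_{YW},D_2,P_2)+O(\eps^2\ln(1/\eps))\le H(Y|W^*)+o(\eta).
\end{align}
Hence $\sum_w\lambda_w\Lambda(p_w)\le-\eta\gamma+o(\eta)$ by \eqref{eq:up}. Combining this with \eqref{eq:Phi} and \eqref{eq:low},
\begin{align}\label{eq:key}
\sum_w\lambda_w\Big(D(p_{w,XY}\|G_{q_w,s_w})+\frac{\theta(q_w)^2}4+\eps\Gamma(q_w,s_w)\Big)\le\eta\sum_w\lambda_w\big(F(q_w)-\gamma\big)+o(\eta).
\end{align}

Pass to a subsequence along which all $\lambda_w$, $q_w$ and $s_w$ converge. The right side of \eqref{eq:key} is $o(\eps)$, and every term on the left is nonnegative. So if $\lim\lambda_w>0$, the limit of $(q_w,s_w)$ has $\theta=\Gamma=0$. Since the $s^{ij}$ are distinct, this limit is $(q^{ij},s^{ij})$ for a single pair $(i,j)$. The limiting weights thus define a distribution $\nu$ on $\calX_1\times\calX_2$ with at most $N$ atoms.

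Now divide \eqref{eq:key} by $\eta$. The right side tends to $\sum_{i,j}\nu(i,j)(F(q^{ij})-\gamma)$. By \eqref{eq:F}, $\nu$ must be supported on $\calI\times\calJ$, and the left side of \eqref{eq:key} is $o(\eta)$. Put $\delta(i,j)=\nu(i,j)-1/(10k)$ on $\calI\times\calJ$. It remains to prove that $\delta=0$.

\subsubsection{Equations from the Perception Constraint}
For $j\in\calJ$, we have $\sum_w\lambda_wq_w(j)\le P_X(j)+P_1$. By \eqref{eq:P1}, in the limit $\sum_i\nu(i,j)\le1/(2k)$. These $2k$ sums add up to one, so
\begin{align}\label{eq:lin1}
\sum_{i\in\calI}\delta(i,j)=0,\qquad j\in\calJ.
\end{align}

\subsubsection{Equations from the Rare Letters}
Let $\bar G=\sum_w\lambda_wG_{q_w,s_w}$. Relative entropy is convex and dominates the squared Hellinger distance, so
\begin{align}
\sum_{x,y}\Big(\sqrt{P_{XY}(x,y)}-\sqrt{\bar G(x,y)}\Big)^2\le D(P_{XY}\|\bar G)=o(\eta).
\end{align}
For rare $x$, the bound $\Phi\ge1/2$ and \eqref{eq:Phiij} give $\bar G(x,y)/\eta\to\sum_{i,j}\nu(i,j)h_x(i,j)s^{ij}(y)$. Likewise, $P_{XY}(x,y)/\eta$ tends to the same expression with $\nu$ replaced by the uniform distribution on $\calI\times\calJ$. By the last display, the two limits agree. As functions of $(i,j)$, the four probabilities $s^{ij}(y)$ span $1$, $i$, $j$ and $ij$. Therefore
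\begin{align}
\sum_{i,j}\delta(i,j)\,h_x(i,j)\,i^\alpha j^\beta=0,\qquad x\in\calI\cup\calJ,\quad\alpha,\beta\in\{0,1\}.
\end{align}
Taking $x\in\calI$ gives $\sum_j\delta(i,j)j^\beta=0$ for each $i$. For $x\in\calJ$, the $\sinh$ term in \eqref{eq:h} therefore drops out, which leaves
\begin{align}
\sum_{j\in\calT_x}j^\beta\sum_{i\in\calI}\delta(i,j)\,i^\alpha e^{-\tau_xi}=0.
\end{align}
This holds for both values of $\beta$ and $\calT_x$ has two elements, so both inner sums vanish. Each pair contains an even and an odd $x$. Hence
\begin{align}\label{eq:lin2}
\sum_{i\in\calI}\delta(i,j)\,i^\alpha e^{-\tau i}=0,\qquad j\in\calJ,\quad\alpha\in\{0,1\},\quad\tau\in\{1/10,1/20\}.
\end{align}

The sequences $1$, $e^{-i/10}$, $ie^{-i/10}$, $e^{-i/20}$ and $ie^{-i/20}$ form a basis of the solutions of a linear recurrence of order five with nonzero roots. They are therefore linearly independent on the five consecutive integers in $\calI$. By \eqref{eq:lin1} and \eqref{eq:lin2}, $\delta=0$. Thus $\nu$ has $10k$ atoms and $N\ge10k$. It follows that $R^*\notin\calR^{(10k-1)}$ for all sufficiently small $\eps$, which proves Theorem~\ref{thm:card}.\hfill$\square$

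\end{document}
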